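\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the number variance expansion
for the Heisenberg family of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Heisenberg family consists of the determinantal point processes on
$\C^D$, $D\in\N$, with kernel $e^{x\cdot\overline{y}}$ relative to the
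standard complex Gaussian measure. Its first member is the Ginibre process.
Matsui, Katori and Shirai showed that, for each fixed $D$, the
variance-to-mean ratio of the number of points in a ball of large radius $R$
is asymptotic to $D/(\sqrt{\pi}R)$, and they found its complete asymptotic
expansion. We give a short, self-contained proof of their theorem.
The ratio is the fraction of heat that has escaped from a ball, and the
divergence theorem evaluates its derivative. It follows that the ratio equals
$D\int_{2R^2}^{\infty}e^{-t}I_D(t)\,dt/t$.
The theorem is therefore the classical expansion of a single modified Bessel
function, integrated once. The proof needs no Fourier analysis, no intersection
volumes and no recursion in $D$. The same identity gives their exact formula
for the variance, and an explicit error bound valid for every $R>0$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
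\section{Introduction and Main Results}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Xi=\sum_i\delta_{X_i}$ be a point process of constant density on
$\R^d$, $d\in\N:=\{1,2,\dots\}$, and let $\Xi(\Lambda)$ count its points in a
bounded window $\Lambda$. Our windows are the balls
$\B^{(d)}_R:=\{x\in\R^d:|x|<R\}$, of volume $\pi^{d/2}R^d/\Gamma(d/2+1)$.
For a Poisson process the \textit{number variance} $\var[\Xi(\B^{(d)}_R)]$
equals the mean $\bE[\Xi(\B^{(d)}_R)]$. A process is called
\textit{hyperuniform} if the ratio of the variance to the mean tends to zero
as $R\to\infty$. Following Torquato \cite{Tor18}, it is placed in Class I, II
or III when the variance is of exact order $R^{d-1}$, $R^{d-1}\log R$, or
$R^{d-\alpha}$ with $0<\alpha<1$, respectively.

Many examples are \textit{determinantal point processes} (DPPs).
A DPP $(\Xi,K,\lambda)$ is a simple point process whose correlation functions
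relative to the measure $\lambda$ are
$\rho_n(x_1,\dots,x_n)=\det[K(x_i,x_j)]_{i,j=1}^n$.
The sine process on $\R$ belongs to Class II. The Ginibre process on $\C$
belongs to Class I, since Shirai \cite{Shi06} showed that its number variance
in a disk is asymptotic to $R/\sqrt{\pi}$.
This paper concerns the following extension of the Ginibre process to
$\C^D\simeq\R^{2D}$ \cite{KS22,MKS21}.

\begin{df}\label{df:H}
For $D\in\N$, let $\Xi_{\sH_D}$ be the DPP on $\C^D$ with
\[
K(x,y)=e^{x\cdot\overline{y}},\qquad
\lambda(dx)=\pi^{-D}e^{-|x|^2}dx,
\]
where $x\cdot\overline{y}=\sum_{\ell=1}^D x^{(\ell)}\overline{y^{(\ell)}}$
and $dx$ is the Lebesgue measure.
These processes form the Heisenberg family of DPPs.
\end{df}

Abreu, Pereira, Romero and Torquato \cite[Theorem 5.8]{APRT17} established
Class I behavior for a wider class of processes, the Weyl--Heisenberg
ensembles. For the Heisenberg family, Matsui, Katori and Shirai \cite{MKS21}
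determined the ratio
\[
V_D(R):=\frac{\var[\Xi_{\sH_D}(\B^{(2D)}_R)]}{\bE[\Xi_{\sH_D}(\B^{(2D)}_R)]}
\]
to all orders in $1/R$. Our purpose is to prove their theorem more simply.
We derive it from one identity, which involves the modified Bessel function
\begin{equation}\label{eqn:I}
I_n(t):=\sum_{j=0}^{\infty}\frac{(t/2)^{n+2j}}{j!\,(n+j)!},
\qquad n=0,1,2,\dots,
\end{equation}
only at the order $n=D$.

\begin{prop}\label{prop:main}
For every $D\in\N$ and $R>0$,
\begin{equation}\label{eqn:main}
V_D(R)=D\int_{2R^2}^{\infty}e^{-t}I_D(t)\,\frac{dt}{t}.
\end{equation}
\end{prop}

Put $\alpha_0(D):=1$ and
\[
\alpha_k(D):=\prod_{\ell=1}^{k}\{4D^2-(2\ell-1)^2\}
=\prod_{\ell=-k+1}^{k}(2D+2\ell-1),\qquad k\in\N.
\]

\begin{thm}[{Matsui, Katori and Shirai \cite[Theorem 1.3]{MKS21}}]
\label{thm:main}
Fix $D\in\N$. The process $\Xi_{\sH_D}$ is hyperuniform of Class I, and
\begin{equation}\label{eqn:limit}
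\lim_{R\to\infty}R\,V_D(R)=\frac{D}{\sqrt{\pi}}.
\end{equation}
More precisely, for every $m\in\N$, as $R\to\infty$,
\begin{equation}\label{eqn:asym}
V_D(R)=\frac{D}{\sqrt{\pi}\,R}
\left[\sum_{k=0}^{m-1}\frac{(-1)^k\alpha_k(D)}{(2k+1)\,k!\,2^{4k}}R^{-2k}
+\rO(R^{-2m})\right].
\end{equation}
\end{thm}

Proposition \ref{prop:main} explains the form of \eqref{eqn:asym}.
The numbers $\alpha_k(D)$ are those in Hankel's expansion of $I_D$,
and the factor $1/(2k+1)$ comes from integrating $t^{-k-3/2}$.

\begin{rem}\label{rem:exact}
The exact formula of \cite[Proposition 1.2]{MKS21},
\begin{equation}\label{eqn:exact}
\var[\Xi_{\sH_D}(\B^{(2D)}_R)]
=\frac{R^{2D}e^{-2R^2}}{D!}\sum_{n=0}^{D-1}
\bigl[I_n(2R^2)+I_{n+1}(2R^2)\bigr],\qquad R>0,
\end{equation}
is not needed for our proof of the theorem. We recover it afterwards by one
differentiation. For earlier treatments of the case $D=1$, see
\cite{Tor18} and \cite[Proposition B.1]{FL20}.
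\end{rem}

\begin{rem}\label{rem:bound}
The proof also gives a non-asymptotic statement. For all $D,m\in\N$ and
$R>0$, the term $\rO(R^{-2m})$ in \eqref{eqn:asym} has absolute value at most
\begin{equation}\label{eqn:bound}
\frac{2^D}{2m+1}\,\frac{\Gamma(D+m+1/2)}{\Gamma(D+1/2)}\,(2R)^{-2m}.
\end{equation}
\end{rem}

\begin{rem}\label{rem:compare}
The proof in \cite{MKS21} passes to Fourier space, where the variance becomes
an integral of the squared Bessel function $J_D^2$ against the structure
factor. Tabulated Bessel integrals and a recursion in the order then give
\eqref{eqn:exact}. Finally $I_0,\dots,I_D$ are expanded separately, and their
coefficients are added by means of an identity for the numbers $\alpha_k(n)$.
Here one boundary computation replaces all these steps except the expansion
of $I_D$.

The closest real-space approach integrates the pair correlation against the
volume of the intersection of two balls; see Torquato and Stillinger
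\cite{TS03}. Katori, Lazag and Shirai
\cite[Propositions 4.2 and 4.3]{KLS24} develop it for radial DPPs with
projection kernels, using a power series for that volume.
That series also leads to \eqref{eqn:asym}, once one inserts the Gaussian
profile, evaluates its moments, and estimates the truncation and tail errors.
It rests on the same binomial series as the textbook proof of Hankel's
expansion. The advantage of differentiating first is that no intersection
volume has to be found and no expansion specific to the point process has to
be justified. In addition, the closed form \eqref{eqn:exact} comes from the
same computation.
\end{rem}

\begin{rem}\label{rem:credit}
The device of differentiating a heat content in time and applying the
divergence theorem is borrowed from work on perimeters and isoperimetry;
see Ledoux \cite{Led94} and \cite{MPPP07,AMM13}.
Our contribution is to observe that it reduces Theorem \ref{thm:main} to
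Hankel's expansion. We claim no priority for \eqref{eqn:main} when it is read
as a formula for the heat content of a ball.
\end{rem}

Section \ref{sec:prelim} recalls the variance formula for a DPP and two
classical facts about $I_D$, with their proofs.
Section \ref{sec:number} expresses $V_D(R)$ through the heat kernel.
Section \ref{sec:proofs} proves Proposition \ref{prop:main} and
Theorem \ref{thm:main}, and then the statements in
Remarks \ref{rem:exact} and \ref{rem:bound}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $B:=\B^{(2D)}_1$ is the open unit ball, $x_1,\dots,x_{2D}$ are the
real coordinates of a point $x$, and $\langle x,y\rangle:=\sum_jx_jy_j$.
We write $\sigma$ for the surface measure on $\partial B$, so that
$\sigma(\partial B)=2D\vol(B)$.

\subsection{Correlation functions and variances}

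By the definition of correlation functions, the integral of $\rho_1$ over
$\Lambda$ is $\bE[\Xi(\Lambda)]$, and the integral of $\rho_2$ over
$\Lambda\times\Lambda$ is $\bE[\Xi(\Lambda)(\Xi(\Lambda)-1)]$.
For a DPP with a Hermitian kernel we have $\rho_1(x)=K(x,x)$ and
$\rho_2(x,y)=\rho_1(x)\rho_1(y)-|K(x,y)|^2$. Hence
\begin{equation}\label{eqn:var}
\begin{aligned}
\bE[\Xi(\Lambda)]&=\int_\Lambda K(x,x)\,\lambda(dx),\\
\var[\Xi(\Lambda)]&=\bE[\Xi(\Lambda)]
-\int_\Lambda\int_\Lambda|K(x,y)|^2\,\lambda(dx)\lambda(dy).
\end{aligned}
\end{equation}

\subsection{Bessel functions}

The next lemma consists of Poisson's integral and Hankel's expansion
\cite[(10.32.2), (10.40.1)]{NIST10}. We include the standard proofs so that
the argument relies on no tables. For the purposes of Theorem \ref{thm:main},
one may simply take \eqref{eqn:Poisson} as the definition of $I_D$.

\begin{lem}\label{lem:Bessel}
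For $D,m\in\N$ and $t>0$,
\begin{align}
I_D(t)&=\Bigl(\frac{t}{2\pi}\Bigr)^{D}\int_Be^{tx_1}\,dx,
\label{eqn:Poisson}\\
e^{-t}I_D(t)&=\frac{1}{\sqrt{2\pi t}}
\left[\sum_{k=0}^{m-1}\frac{(-1)^k\alpha_k(D)}{k!\,(8t)^k}+\rO(t^{-m})\right],
\label{eqn:Hankel}
\end{align}
where the implied constant depends only on $D$ and $m$.
\end{lem}

\begin{proof}
Put $a:=D-1/2$. The slice $\{x_1=h\}$ of $B$ is a ball of dimension $2a$ and
volume $\pi^a(1-h^2)^a/\Gamma(a+1)$. The beta integral then gives
$\int_Bx_1^{2j}dx=\pi^D(2j)!/\{4^jj!\,(D+j)!\}$, while the odd moments vanish.
Expanding $e^{tx_1}$ and comparing with \eqref{eqn:I} proves
\eqref{eqn:Poisson}.

Slicing \eqref{eqn:Poisson} at $h=1-u/t$, and writing $r_+:=\max(r,0)$, we get
\begin{equation}\label{eqn:slice}
e^{-t}I_D(t)=\frac{1}{\sqrt{2\pi t}}\int_0^\infty
\Bigl(1-\frac{u}{2t}\Bigr)_+^{a}\,\frac{u^ae^{-u}}{\Gamma(a+1)}\,du.
\end{equation}
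There is a constant $C=C(D,m)$ such that
\begin{equation}\label{eqn:Taylor}
\Bigl|(1-s)_+^a-\sum_{k=0}^{m-1}\binom{a}{k}(-s)^k\Bigr|\le Cs^m
\qquad\text{for all }s\ge0.
\end{equation}
Indeed, this is Taylor's theorem for $s\le1/2$, and for $s\ge1/2$ each term on
the left is bounded by a multiple of $s^m$. Insert \eqref{eqn:Taylor} with
$s=u/(2t)$ into \eqref{eqn:slice}. This gives \eqref{eqn:Hankel}, because
\[
\binom{a}{k}\frac{\Gamma(a+k+1)}{\Gamma(a+1)}
=\frac{1}{k!}\prod_{\ell=-k+1}^{k}(a+\ell)=\frac{\alpha_k(D)}{k!\,4^k}.
\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Number Variances}\label{sec:number}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $t>0$ and $x,y\in\R^{2D}$, define
\[
g_t(x,y):=\Bigl(\frac{t}{2\pi}\Bigr)^De^{-t|x-y|^2/2},\qquad
v(t):=1-\frac{1}{\vol(B)}\int_B\int_Bg_t(x,y)\,dx\,dy.
\]
The function $g_t$ is the transition density of Brownian motion at time $1/t$.
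Thus, if heat is initially spread uniformly over $B$, then $v(t)$ is the
fraction that lies outside $B$ at that time.

\begin{lem}\label{lem:heat}
For $D\in\N$ and $R>0$,
\[
\bE[\Xi_{\sH_D}(\B^{(2D)}_R)]=\frac{R^{2D}}{D!},\qquad V_D(R)=v(2R^2).
\]
Moreover, $v(t)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
By Definition \ref{df:H},
\[
K(x,x)\,\lambda(dx)=\pi^{-D}dx,\qquad
|K(x,y)|^2\lambda(dx)\lambda(dy)=\pi^{-2D}e^{-|x-y|^2}dx\,dy.
\]
Both formulas now follow from \eqref{eqn:var} on replacing $(x,y)$ by
$(Rx,Ry)$. For each $x\in B$, the probability $\int_Bg_t(x,y)\,dy$ tends to $1$
as $t\to\infty$. Bounded convergence gives the last assertion.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Main Results}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Proposition \ref{prop:main}}

Direct differentiation gives the heat equation in the form
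\[
2t^2\,\frac{\partial g_t}{\partial t}
=\bigl(2Dt-t^2|x-y|^2\bigr)g_t
=\sum_{j=1}^{2D}\frac{\partial^2g_t}{\partial x_j\,\partial y_j}.
\]
Since $g_t$ is smooth and $B$ is bounded, we may differentiate $v$ under the
integral sign. Apply the divergence theorem in $x$ and in $y$.
The outer normal at $x\in\partial B$ is $x$ itself, so
\[
-2t^2\vol(B)\,v'(t)
=\int_{\partial B}\int_{\partial B}\langle x,y\rangle\,g_t(x,y)\,
\sigma(dx)\,\sigma(dy).
\]
By rotational symmetry the inner integral does not depend on $y$.
Take $y=(1,0,\dots,0)$, for which $|x-y|^2/2=1-x_1$ on $\partial B$.
By the divergence theorem and \eqref{eqn:Poisson}, the inner integral equals
\[
e^{-t}\Bigl(\frac{t}{2\pi}\Bigr)^D\int_{\partial B}x_1e^{tx_1}\sigma(dx)
=e^{-t}\Bigl(\frac{t}{2\pi}\Bigr)^D\int_Bt\,e^{tx_1}dx
=t\,e^{-t}I_D(t).
\]
As $\sigma(\partial B)=2D\vol(B)$, we conclude that
\begin{equation}\label{eqn:derivative}
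v'(t)=-\frac{D}{t}\,e^{-t}I_D(t).
\end{equation}
Integrating from $2R^2$ to $\infty$ and using Lemma \ref{lem:heat}, we obtain
\eqref{eqn:main}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Substitute \eqref{eqn:Hankel} into \eqref{eqn:main} and use
\begin{equation}\label{eqn:power}
\int_{2R^2}^{\infty}\frac{t^{-k}}{\sqrt{2\pi t}}\,\frac{dt}{t}
=\frac{1}{\sqrt{\pi}\,R}\cdot\frac{R^{-2k}}{(2k+1)\,2^k},
\end{equation}
with $k<m$ for the terms of the sum and with $k=m$ for the remainder.
The result is \eqref{eqn:asym}. The case $m=1$ gives \eqref{eqn:limit}.
Multiplying by the mean $R^{2D}/D!$ shows that the variance is asymptotic to
$R^{2D-1}/\{\sqrt{\pi}\,(D-1)!\}$, so the process is in Class I. \qed

\subsection{Proof of \eqref{eqn:exact} in Remark \ref{rem:exact}}

Termwise differentiation of \eqref{eqn:I} gives $I_n'=I_{n+1}+nI_n/t$ and
$I_{n+1}'=I_n-(n+1)I_{n+1}/t$. Hence
\[
\frac{d}{dt}\sum_{n=0}^{D-1}e^{-t}(I_n+I_{n+1})
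=\frac{e^{-t}}{t}\sum_{n=0}^{D-1}\bigl\{nI_n-(n+1)I_{n+1}\bigr\}
=-\frac{D}{t}\,e^{-t}I_D.
\]
By \eqref{eqn:derivative}, the sum on the left differs from $v(t)$ by a
constant. Both tend to $1$ as $t\downarrow0$, so they are equal.
Lemma \ref{lem:heat} now gives \eqref{eqn:exact}. \qed

\subsection{Proof of \eqref{eqn:bound} in Remark \ref{rem:bound}}

The Taylor coefficients of $\sqrt{1-s}$ after the constant term are negative,
and letting $s\uparrow1$ shows that they add up to $-1$.
So for each of the $D$ factors in $(1-s)^a=(1-s)^{D-1}\sqrt{1-s}$, the absolute
values of the coefficients add up to $2$. Therefore
$\sum_{k\ge0}|\binom{a}{k}|\le2^D$.
It follows that \eqref{eqn:Taylor} holds with $C=2^D$: for $s\le1$ bound the
tail of the series, and for $s>1$ bound the finite sum.
By \eqref{eqn:slice}, the term $\rO(t^{-m})$ in \eqref{eqn:Hankel} then has
absolute value at most
\[
2^D\,\frac{\Gamma(a+m+1)}{\Gamma(a+1)}\,(2t)^{-m}.
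\]
Applying \eqref{eqn:power} with $k=m$ gives \eqref{eqn:bound}. \qed

\end{document}
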